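# Recurrent neural identification of bounded plants by dithered backpropagation: asymptotic error bounds without the Taylor remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for on-line backpropagation usually contain the Taylor remainder of the network, which need not be small even when the network can match the plant. This paper removes that term for smooth sigmoid networks of any fixed size and depth, driven by bounded measured signals in open loop. A Gaussian dither is added to projected backpropagation with a dead zone. Given a bound on the network input, the weights stop in finite time from any initial point of a prescribed ball. With any prescribed probability below one, the one-step error then exceeds the best peak modeling error in the ball by at most $2\tau$. The number of corrections is $\exp(O(1/\tau))$, with constants that depend on the hidden layers and on the signal and weight bounds, but not on the state dimension. Under the randomized exponential time hypothesis, no law with bounded weights and polynomial time per sample has an exponent of smaller order. A staged version with saturated output needs no prior bounds. Almost surely, its mean-square one-step error is at most the best long-window modeling error over all weights.

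## 1. Introduction

Recurrent neural networks trained on line are a standard tool for identifying nonlinear plants whose equations are unknown. Yu [22] studied a normalized backpropagation-like law for discrete-time networks with one hidden layer. His main result, Theorem 3 of [22], asserts that the identification error $e(k)$ is bounded and that

$$J:=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\|e(k)\|^2\le c\,\max_k\|\zeta(k)\|^2 .$$

Here $c\ge1$ grows with the largest gradient met during learning, and $\zeta$ is the modeling error plus the Taylor remainder of the network. The remainder depends on the distance between the current and the ideal weights, so a good model does not imply a good bound. Moreover, for the law as printed, the error can diverge when the modeling error is zero (Section 5).

Projection and dead zones [11] prevent the parameter drift of gradient laws [17], but they leave the remainder in place. Recent adaptive laws for deep networks still treat it as a bounded disturbance [15]. In on-line learning it appears as a regret term linear in time, which is made small by taking the network very wide [3]. Other results avoid it by starting near a nondegenerate optimum [14], by assuming a convexity-type inequality [13], or by considering a special two-node network [12].

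Global guarantees have been obtained by adding a search. Populations with random restarts were studied in [1], and exploration of the nonlinear parameters in [19]. An exhaustive search costs an amount exponential in the number of weights. Langevin methods [2,4,16,18] add noise to the gradient of a fixed objective. For stored data there are algorithms whose exponential cost does not involve the input dimension. At accuracy $\tau$, the exponent is at least of order $\tau^{-2}$ in [23]. It is of order $\tau^{-2}$, up to logarithms, for exactly realizable ReLU networks in [8]. Can backpropagation reach the best accuracy of a *given* sigmoid network along an arbitrary bounded trajectory, with no stored data, no excitation condition and no good initial guess?

This paper shows that it can, once a suitable dither is added. With the Lyapunov function $\exp(-c\|\theta-\theta^*\|^2)$, the second-order effect of the dither cancels the Taylor remainder. The remainder then affects the duration of learning but not its final accuracy. Theorem 3 gives a pointwise bound for any depth, relative to a prescribed bounded set of weights. Theorem 4 gives both conclusions of [22] without prior bounds, with $\zeta$ replaced by the best modeling error alone. Theorem 5 shows, under a complexity hypothesis, that the exponent $1/\tau$ in the number of corrections is optimal. Unlike [22], we use robust modifications, and the accuracy guarantees are probabilistic.

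Several ingredients are known. Finitely convergent dead-zone laws go back to [21], and dead zones that grow on line are used, for example, in [6]. Noise injected at the neurons is related to node perturbation [20]. Exponential potentials and changes of measure are standard tools [9,16,18], and a curvature trace replaces the dimension in convex sampling in [5]. To our knowledge, the cancellation along arbitrary data sequences and the resulting bounds are new.

## 2. Preliminaries

Consider the plant

$$x(k+1)=f[x(k),u(k)],\qquad x(k)\in\mathbb R^n. \tag{1}$$

We assume only that $x(k)$ and $u(k)$ are measured and bounded. Thus $f$ need not be smooth, and disturbances may be present. Identification is in open loop: the two sequences are fixed, and all probabilities refer to the dither. As in [22], the identifier is

$$\beta\hat x(k+1)=A\hat x(k)+N(\theta_k,z(k)), \tag{2}$$

where $\beta$ exceeds the spectral radius of $A$. The vector $\theta_k$ collects all weights, and $z(k)$ is a bounded vector of measured signals, such as $x(k)$ or $(x(k),u(k))$. Every activation function is twice continuously differentiable, with

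$$|\sigma|\le1,\qquad|\sigma'|\le1,\qquad|\sigma''|\le1. \tag{3}$$

This holds for $\tanh$ and for the logistic function. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

Put $e(k)=\hat x(k)-x(k)$ and

$$y(k)=\beta x(k+1)-Ax(k),\qquad Y=\sup_k\|y(k)\|,\qquad \varepsilon(k)=N(\theta_k,z(k))-y(k).$$

The one-step error $\varepsilon(k)$ is available when $\theta_{k+1}$ is computed, and $\beta e(k+1)=Ae(k)+\varepsilon(k)$. Let $\gamma=\beta^{-1}\sum_{i\ge0}\|(A/\beta)^i\|$, which is at most $1/(\beta-\|A\|)$ when $\|A\|<\beta$. Solving the recursion and using the triangle and Minkowski inequalities gives

$$\begin{gathered}\|e(k)\|\le\|(A/\beta)^ke(0)\|+\gamma\sup_i\|\varepsilon(i)\|,\\ \limsup_k\|e(k)\|\le\gamma\limsup_k\|\varepsilon(k)\|,\qquad J\le\gamma^2\limsup_T\frac1T\sum_{k<T}\|\varepsilon(k)\|^2 .\end{gathered}\tag{4}$$

**Definition 1.** The modeling error of fixed weights $\theta$ is $\ell_k(\theta)=\|N(\theta,z(k))-y(k)\|$. The best peak error in a compact set $\Theta$, and the best long-window error over all weights, are given by

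$$\mu_\Theta=\min_{\theta\in\Theta}\sup_k\ell_k(\theta),\qquad \mu_*^2=\inf_\theta\ \limsup_{t\to\infty}\ \sup_k\frac1t\sum_{i=k}^{k+t-1}\ell_i(\theta)^2 .$$

The minimum exists by lower semicontinuity, and $\mu_*\le\mu_\Theta$. Neither number depends on the learning law. From now on $\Theta$ is compact and convex, $D$ is its diameter, and $\Pi$ is the Euclidean projection onto it.

**Definition 2.** A vector $g$ and a matrix $C$ form a *$(G,K)$-pair* for a function $\ell\ge0$ at $\theta\in\Theta$ if $\|g\|\le G$, $\|C\|_F^2\le K$ and

$$\ell(\theta)-\ell(\theta^*)\le g^{\mathrm T}(\theta-\theta^*)+\|C(\theta-\theta^*)\|^2\quad\text{for all }\theta^*\in\Theta. \tag{5}$$

To find pairs for $\ell_k$, let $s$ be the unit vector along $N(\theta,z(k))-y(k)$, or any unit vector if this difference vanishes. Then

$$\ell_k(\theta)-\ell_k(\theta^*)\le s^{\mathrm T}[N(\theta,z(k))-N(\theta^*,z(k))]. \tag{6}$$

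**Property.** If $\ell_1,\dots,\ell_t$ have $(G,K)$-pairs $(g_i,C_i)$ at $\theta$, so does $\ell=(t^{-1}\sum_i\ell_i^2)^{1/2}$.

Indeed, if $\ell(\theta)=0$, take the zero pair. Otherwise put $\omega_i=\ell_i(\theta)/(t\ell(\theta))$, so that $\sum\omega_i\ell_i(\theta)=\ell(\theta)$. By the Cauchy–Schwarz inequality, $\sum\omega_i\le1$ and $\sum\omega_i\ell_i(\theta^*)\le\ell(\theta^*)$. Take $g=\sum\omega_ig_i$, and form $C$ by stacking the matrices $\sqrt{\omega_i}\,C_i$.

Now fix a tolerance $\tau>0$ and let $K>0$. Let $(g_k,C_k)$ be a $(G,K)$-pair for $\ell_k$ at $\theta_k$, depending measurably on $\theta_k$. With independent standard Gaussian vectors $\xi_k$, the learning law is

$$\theta_{k+1}=\Pi\big[\theta_k-\eta_kg_k+b_kC_k^{\mathrm T}\xi_k\big],\qquad b_k=\sqrt{\frac{\eta_k\tau}{2K}},\qquad \eta_k=\begin{cases}\dfrac{\tau}{4\|g_k\|^2+8K\tau}&\text{if }\ell_k(\theta_k)>\delta_k,\\[2mm]0&\text{otherwise.}\end{cases}\tag{7}$$

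A step with $\eta_k>0$ is called a *correction*. The threshold $\delta_k$ increases by a constant $\kappa\ge0$ after each correction and is otherwise unchanged. Put

$$Q=\Big(2+\frac{G^2}{K\tau}\Big)\big(e^{4KD^2/\tau}-1\big). \tag{8}$$

**Theorem 1.** *Let $\ell_k$ be any finite or infinite sequence of nonnegative continuous functions that have $(G,K)$-pairs throughout $\Theta$. Suppose some $\theta^*\in\Theta$ satisfies $\ell_k(\theta^*)\le\mu$ for all $k$. Then the following hold for (7), from every $\theta_0\in\Theta$.*

*(a) The expected number of corrections made while $\delta_k\ge\mu+\tau$ is at most $Q$.*

*(b) Let $0<\alpha<1$ and choose*

$$\delta_0=0,\qquad \kappa=\frac{\alpha\tau}{1+Q}. \tag{9}$$

*With probability at least $1-\alpha$, the threshold never exceeds $\mu+2\tau$, and hence there are at most $(\mu+2\tau)/\kappa$ corrections.*

**Proof.** Take the Lyapunov function

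$$\Phi_k=\exp(-c\|\theta_k-\theta^*\|^2),\qquad c=4K/\tau ,$$

whose values lie in $[e^{-cD^2},1]$. Condition on $\xi_0,\dots,\xi_{k-1}$, and suppose that step $k$ is a correction with $\delta_k\ge\mu+\tau$. Drop the index $k$ and write $\tilde\theta=\theta_k-\theta^*$ and $P=\|C\tilde\theta\|^2$. By (5) and (7),

$$g^{\mathrm T}\tilde\theta\ge\tau-P,\qquad 2\eta\|g\|^2\le\tau/2,\qquad 8\eta K\le1 . \tag{10}$$

Projection does not increase the distance to $\theta^*$, so $\Phi_{k+1}\ge F(\xi)$, where

$$F(\xi)=\exp\big(-c\|\tilde\theta-\eta g+bC^{\mathrm T}\xi\|^2\big).$$

For any fixed vector $v$, a shift of the Gaussian integral and Jensen's inequality give

$$\mathbb E F(\xi)=\mathbb E\big[F(\xi+v)e^{-v^{\mathrm T}\xi-\|v\|^2/2}\big]\ge\exp\big(\mathbb E\log F(\xi+v)-\|v\|^2/2\big). \tag{11}$$

Choose $v=-(2\eta/b)C\tilde\theta$, for which $\|v\|^2/2=c\eta P$. Using (10) and $\|C^{\mathrm T}C\tilde\theta\|^2\le KP$,

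$$\begin{aligned}-\frac1c\,\mathbb E\log F(\xi+v)&=\|\tilde\theta-\eta(g+2C^{\mathrm T}C\tilde\theta)\|^2+b^2\|C\|_F^2\\&\le\|\tilde\theta\|^2-2\eta(\tau-P)-4\eta P+2\eta^2\|g\|^2+8\eta^2KP+\frac{\eta\tau}2\\&\le\|\tilde\theta\|^2-\eta\tau-\eta P .\end{aligned}$$

When this is substituted into (11), the two terms containing $P$ cancel. Hence $\mathbb E\,\Phi_{k+1}\ge e^{4K\eta}\Phi_k$, and

$$\mathbb E\,\Phi_{k+1}-\Phi_k\ge4K\eta\,e^{-cD^2}\ge\frac{K\tau}{G^2+2K\tau}\,e^{-cD^2}. \tag{12}$$

At a step that is not a correction, $\Phi_{k+1}=\Phi_k$.

Let $I_k$ be the indicator of $\delta_k\ge\mu+\tau$. It is determined by the past and is nondecreasing in $k$. Therefore $\sum_{k<T}I_k(\Phi_{k+1}-\Phi_k)$ telescopes and is at most $1-e^{-cD^2}$. Take expectations, use (12), and let $T$ increase. This proves (a).

For (b), let $\nu$ be the number of corrections counted in (a). When the threshold first reaches $\mu+\tau$, it overshoots by less than $\kappa$. So $\sup_k\delta_k\le\mu+\tau+\kappa(1+\nu)$. By Markov's inequality, $\kappa(1+\nu)>\tau$ has probability at most $\kappa(1+Q)/\tau=\alpha$. □

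## 3. Identification with single layer recurrent neural networks

The single layer network of [22] has the components

$$N_i=\sigma(w_1^{\mathrm T}x)+u_i\,\phi(w_2^{\mathrm T}x),\qquad i=1,\dots,n,$$

where $w_1^{\mathrm T}$ and $w_2^{\mathrm T}$ are the $i$th rows of its two weight matrices. Suppose that $\|x(k)\|\le Z$ and $|u_i(k)|\le\bar u$ for known positive constants. Each component is trained separately, with $\theta=(w_1,w_2)$ in the ball $\|\theta\|\le B$ and with $\ell_k=|N_i-y_i(k)|$. Put $s=\operatorname{sign}\varepsilon_i(k)$ and

$$G^2=(1+\bar u^2)Z^2,\qquad K=(1+\bar u)Z^2/2,\qquad D=2B.$$

With $\eta_k$ and $b_k$ from (7), and fresh standard Gaussian scalars $\xi,\xi'$, the law is

$$\begin{aligned}w_1&\leftarrow w_1-\big[\eta_ks\,\sigma'(w_1^{\mathrm T}x)-b_k\xi/\sqrt2\,\big]x,\\ w_2&\leftarrow w_2-\big[\eta_ks\,u_i\phi'(w_2^{\mathrm T}x)-b_k\xi'\sqrt{|u_i|/2}\,\big]x,\end{aligned}\tag{13}$$

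followed by projection onto the ball.

**Theorem 2.** *Under these assumptions, let $\mu_i$ be the best peak error of component $i$ in the ball. Use (13) with the thresholds (9), from any initial weights in the ball. With probability at least $1-n\alpha$, each component $i$ makes at most $(\mu_i+2\tau)/\kappa$ corrections, and*

$$\limsup_k\|e(k)\|^2\le\gamma^2\sum_{i=1}^n(\mu_i+2\tau)^2 .$$

**Proof.** Let $g=s(\sigma'x,\,u_i\phi'x)$ and $\tilde w_j=w_j-w_j^*$. By (3), (6) and Taylor's formula,

$$\ell_k(\theta)-\ell_k(\theta^*)\le g^{\mathrm T}(\theta-\theta^*)+\tfrac12(\tilde w_1^{\mathrm T}x)^2+\tfrac12|u_i|(\tilde w_2^{\mathrm T}x)^2 .$$

Thus $g$ and the map $C(\tilde w_1,\tilde w_2)=(\tilde w_1^{\mathrm T}x,\sqrt{|u_i|}\,\tilde w_2^{\mathrm T}x)/\sqrt2$ form a $(G,K)$-pair, and (13) is (7). Apply Theorem 1(b) to each component and take a union bound. After its last correction, component $i$ satisfies $|\varepsilon_i(k)|\le\mu_i+2\tau$. Now use (4). □

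**Remark 1.** The update (13) moves each row only along $x(k)$, as the gradient law does. Only two scalars are perturbed per component. For this reason the exponent in (8), here $8(1+\bar u)Z^2B^2/\tau$, does not contain $n$.

## 4. Identification with multilayer recurrent neural networks

Consider $L\ge1$ hidden layers of widths $m_1,\dots,m_L$, with $M=\sum m_l$ hidden neurons in all:

$$h_0=z,\qquad p_l=W_lh_{l-1}\ \ (l\le L+1),\qquad h_l=\sigma(p_l)\ \ (1\le l\le L),\qquad N=p_{L+1}. \tag{14}$$

The network $V\sigma(Wx)$ of [22] is the case $L=1$. Let $\|z(k)\|\le Z$, and let $\Theta$ lie in the ball $\|\theta\|\le B$, where $B\ge1$. Put

$$\Lambda=L^2B^{2L-1},\qquad H^2=Z^2+M,\qquad G^2=(L+1)B^{2L}H^2,\qquad K=2\Lambda MH^2. \tag{15}$$

With $s$ as in (6), the usual backpropagated signals are

$$d_{L+1}=s,\qquad d_l=S_lW_{l+1}^{\mathrm T}d_{l+1},\qquad S_l=\operatorname{diag}\sigma'(p_l).$$

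The dithered backpropagation law is

$$W_l\leftarrow W_l-\eta_kd_lh_{l-1}^{\mathrm T}+b_k\big[\sqrt\Lambda\,\xi_lh_{l-1}^{\mathrm T}+d_l(\xi'_{l-1})^{\mathrm T}\big],\qquad l=1,\dots,L+1, \tag{16}$$

followed by $\Pi$. For $1\le l\le L$, the vectors $\xi_l,\xi_l'\in\mathbb R^{m_l}$ are fresh independent standard Gaussians, and $\xi_{L+1}=0$, $\xi_0'=0$. The gains are those of (7) with $g=(d_lh_{l-1}^{\mathrm T})_{l}$. When $\Theta$ is a ball, a step has the same order of cost as ordinary backpropagation.

**Theorem 3.** *Let the network (14), with activations satisfying (3), identify the bounded open-loop plant (1), and let $\|z(k)\|\le Z$. Use (16) from any $\theta_0\in\Theta$, with $Q$ given by (8) and (15).*

*(a) For every realization of the dither, the weights stay in $\Theta$ and*

$$\|e(k)\|\le\|(A/\beta)^ke(0)\|+\gamma(B\sqrt M+Y).$$

*(b) Use a constant threshold $\delta\ge\mu_\Theta+\tau$. Then the expected number of instants with $\|\varepsilon(k)\|>\delta$ is at most $Q$. Almost surely, the weights become constant and $\limsup_k\|e(k)\|\le\gamma\delta$.*

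*(c) Use instead the thresholds (9), which need no information on the modeling error. Then the weights always become constant in finite time. With probability at least $1-\alpha$, there are at most $(\mu_\Theta+2\tau)(1+Q)/(\alpha\tau)$ corrections, $\|\varepsilon(k)\|\le\mu_\Theta+2\tau$ at all other instants, and*

$$\limsup_{k\to\infty}\|e(k)\|\le\gamma(\mu_\Theta+2\tau). \tag{17}$$

**Proof.** Fix $k$ and $\theta\in\Theta$. For an increment $\tilde\theta=(\widetilde W_l)_l$, define the linear map

$$C\tilde\theta=\big(\sqrt\Lambda\,\widetilde W_lh_{l-1},\ \widetilde W_{l+1}^{\mathrm T}d_{l+1}\big)_{l=1}^{L}.$$

Its transpose applied to $(\xi_l,\xi_l')_l$ gives the bracket in (16), so (16) is (7). We show that $(g,C)$ is a $(G,K)$-pair.

Since $\|h_l\|\le H$ and $\|d_l\|\le B^{L+1-l}$, we have $\|g\|\le G$ and

$$\|C\|_F^2=\sum_{l=1}^Lm_l\big(\Lambda\|h_{l-1}\|^2+\|d_{l+1}\|^2\big)\le K.$$

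Take $\theta^*\in\Theta$, and let a tilde denote a quantity at $\theta$ minus the same quantity at $\theta^*$. Then $\tilde h_0=0$, and by (3),

$$\tilde p_l=\widetilde W_lh_{l-1}+W_l^*\tilde h_{l-1},\qquad\|\tilde h_l\|\le\|\tilde p_l\|,\qquad\tilde h_l=S_l\tilde p_l+r_l,\qquad\|r_l\|\le\tfrac12\|\tilde p_l\|^2 .$$

Induction gives $\|\tilde p_l\|\le\sum_{i\le l}B^{l-i}\|\widetilde W_ih_{i-1}\|$. Hence, for $l\le L$,

$$\|\tilde p_l\|^2\le LB^{2l-2}\sum_{i=1}^L\|\widetilde W_ih_{i-1}\|^2. \tag{18}$$

Substituting $W_{l+1}^*=W_{l+1}-\widetilde W_{l+1}$ and using the recursion for $d_l$,

$$d_{l+1}^{\mathrm T}\tilde p_{l+1}-d_l^{\mathrm T}\tilde p_l=d_{l+1}^{\mathrm T}\widetilde W_{l+1}h_l+d_{l+1}^{\mathrm T}W_{l+1}r_l-d_{l+1}^{\mathrm T}\widetilde W_{l+1}\tilde h_l .$$

Sum over $l=1,\dots,L$ and use $d_1^{\mathrm T}\tilde p_1=d_1^{\mathrm T}\widetilde W_1h_0$. This gives

$$\begin{aligned}s^{\mathrm T}\widetilde N-g^{\mathrm T}\tilde\theta&=\sum_{l=1}^L\big(d_{l+1}^{\mathrm T}W_{l+1}r_l-d_{l+1}^{\mathrm T}\widetilde W_{l+1}\tilde h_l\big)\\&\le\frac12\sum_{l=1}^L\Big[(B^{L+1-l}+1)\|\tilde p_l\|^2+\|\widetilde W_{l+1}^{\mathrm T}d_{l+1}\|^2\Big]\le\|C\tilde\theta\|^2 .\end{aligned}$$

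The last step uses $B\ge1$, (18), and $\sum_{l=1}^LLB^{L+l-1}\le\Lambda$. Together with (6), this proves (5).

Since $\|\varepsilon(k)\|\le B\sqrt M+Y$, part (a) follows from (4). Under (9), corrections cease once the threshold reaches $B\sqrt M+Y$, so there are always finitely many. The remaining assertions follow from Theorem 1 with $\mu=\mu_\Theta$, and from (4). □

**Remark 2.** For fixed $L,M,B,Z$ we have $Q=\exp(O(1/\tau))$ as $\tau\to0$, whatever the dimensions of $x$ and $z$. Also,

$$Q\le4(G^2+2K\tau)\frac{D^2}{\tau^2}\,e^{4KD^2/\tau}.$$

The number $KD^2$ bounds the remainder term in (5). When $KD^2\le\tau$, the count is $O(1+G^2D^2/\tau^2)$, as for a linear dead-zone law. A larger remainder increases the bound on the count but leaves (17) unchanged.

**Remark 3.** The weights in [22] are not claimed to converge. Here they do, and the final network can be used on its own. For a continuous autonomous plant with $z=x$, on the event in (c), it approximates $\beta f(x)-Ax$ within $\mu_\Theta+2\tau$ at every limit point of the trajectory.

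The bounds $B$ and $Z$, the tolerance and the failure probability can all be eliminated by working in stages. In stage $j=1,2,\dots$, take

$$B=Z=j,\qquad\Theta=\{\|\theta\|\le j\},\qquad\tau=1/j,\qquad\alpha=2^{-j}.$$

Let $\kappa_j$ be the resulting increment in (9). By (8) and (15), it decreases with $j$. Stage $j$ starts from the current weights, with zero threshold. It consists of $n_j=\lceil(j+1)^4/\kappa_{j+1}\rceil$ windows of $j$ samples each.

The weights are held fixed within a window. At its end, one step of (7) is applied to the root-mean-square error of the window, using the pair given by the Property. This needs only the running sums of $\ell_i^2$, $\ell_ig_i$ and $\sqrt{\ell_i}\,C_i^{\mathrm T}\xi_i$, so no samples are stored.

Finally, in (2) the output $N$ is projected onto the ball of radius $Y_k=\max_{i<k}\|y(i)\|$, where $Y_0=0$. Learning still uses the unsaturated error $\varepsilon(k)$.

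**Theorem 4.** *Let the network (14), with activations satisfying (3), identify any bounded open-loop plant (1). Use the staged law with saturated output, from any weights with $\|\theta_0\|\le1$. Then $e(k)$ is bounded for every realization of the dither, and*

$$J\le\gamma^2\mu_*^2\qquad\text{almost surely.} \tag{19}$$

**Proof.** Let $\bar\varepsilon(k)$ be the saturated output minus $y(k)$. Now (4) holds with $\bar\varepsilon$ in place of $\varepsilon$. Projection is nonexpansive, and $y(k)$ lies within $Y_{k+1}-Y_k$ of the ball of radius $Y_k$. Therefore

$$\|\bar\varepsilon(k)\|\le\min\{2Y,\ \|\varepsilon(k)\|+Y_{k+1}-Y_k\}. \tag{20}$$

In particular, $e(k)$ is bounded. Also $Y_{k+1}-Y_k\to0$.

Fix $\mu>\mu_*$. By Definition 1, there is a $\theta^*$ whose root-mean-square error is at most $\mu$ on every sufficiently long window. For all large $j$, we also have $\|\theta^*\|\le j$ and $\sup_k\|z(k)\|\le j$. Theorem 1(b) then applies to the windows of stage $j$, conditionally on the weights at its start. By the Borel–Cantelli lemma, almost surely the threshold of stage $j$ stays at most $\mu+2/j$ for all large $j$.

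On this event, stage $j$ has at most $j/\kappa_j$ corrections for large $j$. Their windows contain at most $j^2/\kappa_j$ samples. If $T$ lies in stage $j+1$, then $T\ge n_j$. So the number of samples before $T$ in windows with a correction is at most

$$O(1)+\frac{(j+1)^3}{\kappa_{j+1}}\le O(1)+\frac{T}{j+1}=o(T).$$

The last, incomplete window also contains $o(T)$ samples. By (20), all these samples contribute $o(T)$ to $\sum_{k<T}\|\bar\varepsilon(k)\|^2$.

On every other window of a late stage $j$, the mean of $\|\varepsilon(k)\|^2$ is at most $(\mu+2/j)^2$. Hence (20) and (4) give $J\le\gamma^2\mu^2$ almost surely. Let $\mu$ decrease to $\mu_*$ along a sequence. □

**Remark 4.** Compared with the bound of [22], inequality (19) has no Taylor remainder and no gradient-dependent factor, and a mean-square modeling error replaces the peak error. For a periodic trajectory, $\mu_*^2$ is the global infimum of the least-squares criterion. Theorem 4 does not assert that the weights stay bounded, and its stages are very long.

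## 5. Examples

The two examples are analytic. The first shows that the law of [22] has to be changed. The second shows that the exponential count in Theorem 3 is not an artifact of the proof.

**Example 1.** Take the scalar plant $x(k+1)=-x(k)$ with $x(0)=\hat x(0)=1$. Let $A=-1/2$, $\beta=2$ and $N=V\tanh(Wx)$. Any weights with $V\tanh W=-3/2$ have zero modeling error on this trajectory. Writing $e(k)=-E_kx(k)$, the identifier and the law (17) of [22] become

$$2E_{k+1}=\tfrac12E_k+V_k\tanh W_k+\tfrac32,$$

$$V_{k+1}=V_k+\eta_kE_k\tanh W_k,\qquad W_{k+1}=W_k+\eta_kE_kV_k\operatorname{sech}^2W_k .$$

Here $\eta_k=\eta/(1+V_k^2\operatorname{sech}^4W_k+\tanh^2W_k)$ if $2|E_{k+1}|\ge|E_k|$, and $\eta_k=0$ otherwise, with $0<\eta\le1$.

Let $V_0,W_0>0$. By induction, $E_k$, $V_k$ and $W_k$ are nondecreasing, and $E_k\ge3/4$ for $k\ge1$. The gain is therefore never switched off. If $V_k$ were bounded, its increments for $k\ge1$ would exceed a positive constant, which is impossible. Thus $V_k\to\infty$ and $|e(k)|\to\infty$, contrary to Theorem 3 of [22].

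This divergence comes from pairing $e(k)$ with the gradient at time $k$. Using $\varepsilon(k)$ corrects the timing but does not give a global law. The point $V=W=0$ remains an equilibrium for every gain, with $|\varepsilon(k)|=3/2$. Theorems 3 and 4 above apply from that point as well.

**Example 2.** Consider the network with two hidden neurons

$$N=v_1\tanh(w_1^{\mathrm T}z)+v_2\tanh(w_2^{\mathrm T}z),\qquad z\in\mathbb R^{n_z},\quad\|z\|\le4, \tag{21}$$

and let $\Theta$ be the ball $\|\theta\|\le B$ for a fixed $B\ge3$. If $\mu_\Theta\le\tau$, Theorem 3(b) bounds the expected number of instants with $|\varepsilon(k)|>2\tau$ by $\exp(O(1/\tau))$.

The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $q$ variables in time $O(2^{cq})$. The following reduction is in the spirit of those for ReLU networks in [8].

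**Theorem 5.** *Under this hypothesis, no deterministic or randomized learning law for (21) has both of the following properties for all $n_z$ and $\tau$.*

*(i) It computes $\theta_k\in\Theta$ from the earlier samples in time polynomial in $n_z$, $1/\tau$ and $k$.*

*(ii) On every data sequence with $\mu_\Theta\le\tau$, the expected number of instants with $|\varepsilon(k)|>2\tau$ is at most $2^{o(1/\tau)}\operatorname{poly}(n_z)$.*

**Proof.** We use not-all-equal 3-SAT, in which the three literals of each clause must not all have the same value. A 3-SAT clause $a\vee b\vee c$ can be replaced by the not-all-equal clauses $(a,b,t)$ and $(\neg t,c,t_0)$, where $t$ is new and $t_0$ is common to all clauses. By the sparsification lemma [10], for each $c>0$ a 3-CNF formula can be written, in time $2^{cq}\operatorname{poly}(q)$, as a disjunction of at most $2^{cq}$ such formulas with $O_c(q)$ clauses. It therefore suffices to solve not-all-equal 3-SAT in time $2^{o(q)}$.

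*The data.* Given an instance with $q$ variables, put $\rho=q^{-1/2}$, $\tau=\rho^2/100$ and $n_z=q+2$. The test vectors $a\in\mathbb R^q$ are the coordinate vectors and, for each clause, the sum of the three signed coordinate vectors of its literals. An assignment $\chi\in\{\pm1\}^q$ is a solution exactly when $|a^{\mathrm T}\chi|=1$ for every test vector. Form the following $S=\operatorname{poly}(q)$ samples:

1. $z=(0,t_1,t_2)$ and $y=\tanh t_1-\tanh t_2$, for $t$ in the grid of mesh $1/q$ in $[-1,1]^2$;
2. $z=(a,0,0)$ and $y=0$, for every test vector $a$;
3. $z=(\pm a,1,-1)$ and $y=\tanh(1+\rho)+\tanh(1-\rho)$, for every test vector $a$.

Round the targets to rationals within $\tau$. If $\chi$ is a solution, the weights $v=(1,-1)$, $w_1=(\rho\chi,1,0)$, $w_2=(\rho\chi,0,1)$ have norm $\sqrt6$ and fit all samples within $\tau$.

*Decoding.* Suppose that $\theta\in\Theta$ fits all samples within $2\tau$, and hence fits the unrounded targets within $3\tau$. Write $w_j=(\omega_j,b_j)$ with $b_j\in\mathbb R^2$. We claim that, for large $q$, the signs of $\omega_1$ form a solution.

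By the first group of samples, any limit point of $(v,b_1,b_2)$ as $q\to\infty$ satisfies $\sum_jv_j\tanh(b_j^{\mathrm T}t)=\tanh t_1-\tanh t_2$ on the square. Comparing linear and cubic terms,

$$\sum_jv_jb_j^{\mathrm T}t=t_1-t_2,\qquad\sum_jv_j(b_j^{\mathrm T}t)^3=t_1^3-t_2^3 .$$

The Hessian determinant of the second identity gives

$$v_1v_2\det(b_1,b_2)^2(b_1^{\mathrm T}t)(b_2^{\mathrm T}t)=-t_1t_2 .$$

So $b_1$ and $b_2$ lie on different coordinate axes, and the two identities then force them to have unit length. After exchanging the neurons or changing the signs of pairs $(v_j,w_j)$, compactness gives

$$v=(1,-1)+o(1),\qquad b_1=(1,0)+o(1),\qquad b_2=(0,1)+o(1),$$

uniformly over instances and fitting weights.

Fix a test vector $a$. Put $p_j=\omega_j^{\mathrm T}a$, $P_j=\tanh p_j$ and $c_j=b_{j,1}-b_{j,2}$, so that $c_1\to1$ and $c_2\to-1$. The addition formula gives

$$\Delta(c,p):=\tanh(c+p)+\tanh(c-p)-2\tanh c=-\frac{2\tanh c\,\operatorname{sech}^2c\,\tanh^2p}{1-\tanh^2c\,\tanh^2p}.$$

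Add the equations for the two samples $(\pm a,1,-1)$, and subtract twice the equation for $(0,1,-1)$. This yields

$$|v_1\Delta(c_1,p_1)+v_2\Delta(c_2,p_2)-2\Delta(1,\rho)|\le12\tau .$$

For large $q$, the first two terms are both nonpositive. Thus $P_1,P_2=O(\rho)$. Since $2\tanh1\operatorname{sech}^21>0.6$, it follows that

$$|P_1^2+P_2^2-2\rho^2|\le20\tau+o(\rho^2).$$

The sample $(a,0,0)$ gives $P_2=P_1+o(\rho)$. Hence $|P_j^2-\rho^2|\le\rho^2/10+o(\rho^2)$, and for large $q$,

$$0.9\rho\le|\omega_j^{\mathrm T}a|\le1.1\rho\qquad(j=1,2)$$

for every test vector. If the signs of $\omega_j$ made all three literals of a clause equal, its test vector would have $|\omega_j^{\mathrm T}a|\ge2.7\rho$. So each of $\omega_1$ and $\omega_2$ gives a solution. The negative of a solution is also a solution, so the claim holds for the original weights too.

*The algorithm.* Feed the law independent uniform draws from the $S$ samples. These data come from the bounded scalar plant $\beta x(k+1)=Ax(k)+y(k)$, where $z(k)=u(k)$ and $y(k)$ is the target attached to $u(k)$. At each step, check whether the signs of $\omega_1$ solve the instance.

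Suppose a solution exists. Whenever $\theta_k$ fails to fit all samples within $2\tau$, the event $|\varepsilon(k)|>2\tau$ has conditional probability at least $1/S$. By (ii) and $1/\tau=100q$, the expected number of such $k$ is $2^{o(q)}$. By Markov's inequality and (i), a solution is found in time $2^{o(q)}$ with probability at least $2/3$. An unsatisfiable instance is never accepted. This contradicts the hypothesis. □

**Remark 5.** Theorem 5 concerns training the given network, and only the dependence on $\tau$. It does not apply to predictors of another form. Kernel methods, for example, learn shallow sigmoid networks with unit-norm weights in polynomial time from independent samples [7], but they do not return a network of the prescribed size.

## 6. Conclusion

For smooth sigmoid networks identifying bounded plants in open loop, dither along the forward and backward signals removes the Taylor remainder from the asymptotic error bound of backpropagation. This holds at any fixed size and depth, without excitation or a good initial guess. With bounded weights, the best peak modeling error is reached up to any tolerance, with high probability. With growing stages and a saturated output, the best long-window error bounds the mean-square one-step error almost surely. The price is an exponential number of corrections in the worst case. Its exponent is optimal in the tolerance under the randomized exponential time hypothesis. The best dependence on width and depth remains open.

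## References

[1] K.L. Blackmore, R.C. Williamson, I.M.Y. Mareels, W.A. Sethares, Online learning via congregational gradient descent, Math. Control Signals Systems 10 (4) (1997) 331–363.

[2] A.Y. Chen, A. Sekhari, K. Sridharan, Langevin dynamics: a unified perspective on optimization via Lyapunov potentials, arXiv:2407.04264, 2024.

[3] X. Chen, E. Minasyan, J.D. Lee, E. Hazan, Provable regret bounds for deep online learning and control, arXiv:2110.07807, 2021.

[4] X. Cheng, N.S. Chatterji, Y. Abbasi-Yadkori, P.L. Bartlett, M.I. Jordan, Sharp convergence rates for Langevin dynamics in the nonconvex setting, arXiv:1805.01648, 2018.

[5] Y. Freund, Y.-A. Ma, T. Zhang, When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint, arXiv:2110.01827, 2021.

[6] S. Gao, D. Shen, A. Tayebi, Robust adaptive learning control for a class of non-affine nonlinear systems, arXiv:2602.00968, 2026.

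[7] S. Goel, V. Kanade, A. Klivans, J. Thaler, Reliably learning the ReLU in polynomial time, arXiv:1611.10258, 2016.

[8] S. Goel, A. Klivans, P. Manurangsi, D. Reichman, Tight hardness results for training depth-2 ReLU networks, arXiv:2011.13550, 2020.

[9] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Adv. Appl. Probab. 14 (3) (1982) 502–525.

[10] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (4) (2001) 512–530.

[11] P.A. Ioannou, J. Sun, Robust Adaptive Control, Prentice-Hall, Upper Saddle River, NJ, 1996.

[12] A. Kojić, A.M. Annaswamy, Global parameter identification in systems with a sigmoidal activation function, in: Proceedings of the American Control Conference, 2000.

[13] Y. Liu, X. Zheng, Z. Liu, L. Guo, Gradient-based adaptive prediction and control for nonlinear dynamical systems, arXiv:2602.11899, 2026.

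[14] P.-Y. Massé, Y. Ollivier, Convergence of online adaptive and recurrent optimization algorithms, arXiv:2005.05645, 2020.

[15] O.S. Patil, Adaptive control as an information gradient flow: excitation, constraints, energy, and stochastic learning, arXiv:2610.04822, 2026.

[16] M. Raginsky, A. Rakhlin, M. Telgarsky, Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis, in: Proceedings of the Conference on Learning Theory, 2017.

[17] W.A. Sethares, D.A. Lawrence, C.R. Johnson, R.R. Bitmead, Parameter drift in LMS adaptive filters, IEEE Trans. Acoust. Speech Signal Process. 34 (4) (1986) 868–879.

[18] M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry, Global convergence in deep networks via the second law of thermodynamics, arXiv:2610.24775, 2026.

[19] I.Y. Tyukin, E. Steur, H. Nijmeijer, C. van Leeuwen, Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters, Automatica 49 (8) (2013) 2409–2423.

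[20] J. Werfel, X. Xie, H.S. Seung, Learning curves for stochastic gradient descent in linear feedforward networks, Neural Comput. 17 (12) (2005) 2699–2718.

[21] V.A. Yakubovich, Recurrent finitely convergent algorithms for solving systems of inequalities, Soviet Math. Dokl. 7 (1966) 300–304.

[22] W. Yu, Nonlinear system identification using discrete-time recurrent neural networks with stable learning algorithms, Inform. Sci. 158 (2004) 131–147.

[23] Y. Zhang, J.D. Lee, M.J. Wainwright, M.I. Jordan, Learning halfspaces and neural networks with random initialization, arXiv:1511.07948, 2015.
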